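# Linear Convergence of Normalized Sharpness-Aware Minimization under Overparameterization, up to the Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin et al. (2023) proved that stochastic sharpness-aware minimization (SAM) converges linearly on smooth interpolating problems satisfying the Polyak–Łojasiewicz (PL) inequality. Their theorem concerns an unnormalized variant, whose perturbation disappears near a minimizer. For the original algorithm, whose perturbation has a fixed length $\rho$, the known guarantees in this setting reach only a neighborhood of the solutions. We extend linear convergence to the original algorithm. If the sample losses have $M$-Lipschitz Hessians and the step is damped on batches with a very small gradient, the expected loss tends to zero at a linear rate from every initial point. A schedule fixed in advance achieves nearly the same complexity with high probability. Both results hold for radii up to order $\mu/(M\sqrt{1+\kappa/B})$, where $\mu$ is the PL constant, $\kappa$ the condition number and $B$ the batch size. We prove that this order is optimal for every batch size.

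## 1 Introduction

A model that can fit all of its training data is often easier to optimize. Every sample gradient vanishes at an interpolating solution, and under the PL inequality this lets stochastic gradient descent converge linearly (Bassily et al., 2018). Does the same hold for SAM (Foret et al., 2021)?

Shin et al. (2023, Theorem 7) answer this positively after removing the normalization from the ascent step, and they note that normalization may matter in theory. It does. The original algorithm evaluates its gradient at distance $\rho$ from the iterate, so neither its bias nor its noise need vanish as the loss tends to zero. Existing stochastic PL bounds therefore either contain an additive error or send $\rho$ to zero (Oikonomou & Loizou, 2025).

We show that interpolation makes both concessions unnecessary. Near the solution set, the bias of SAM points on average toward that set. To use this fact globally, we measure progress with a Moreau envelope built from the square root of the loss.

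Our findings are as follows: (i) with a damped step, normalized mini-batch SAM at a fixed radius converges linearly to an exact minimizer, without convexity; (ii) a predetermined step-size schedule loses only an iterated logarithm in the accuracy; (iii) the admissible radius is optimal up to an absolute constant, and it grows as the square root of the batch size until it saturates.

## 2 Background

We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i:\mathbb R^d\to[0,\infty),\qquad f\not\equiv0 .$$
A batch $S$ consists of $B$ independent uniform indices, and $f_S=\frac1B\sum_{i\in S}f_i$. Batches at different iterations are independent.

### 2.1 Sharpness-aware minimization

Following Oikonomou & Loizou (2025), we treat both versions of SAM in one update:
$$g_t=\nabla f_{S_t}(x_t),\qquad h_t=\nabla f_{S_t}\Big(x_t+\rho\frac{g_t}{\|g_t\|}+\sigma g_t\Big),\qquad x_{t+1}=x_t-\eta_th_t. \tag{1}$$
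Here $\rho,\sigma\ge0$ are constants, and $g_t/\|g_t\|$ is read as $0$ when $g_t=0$. The algorithm of Foret et al. (2021) is the case $\sigma=0$. The algorithm of Shin et al. (2023) is the case $\rho=0$, and their perturbation bound is our $\sigma$.

When $\rho>0$, a constant step cannot give exact convergence in general. On $f(x)=x^2/2$ with $\sigma=0$, every step taken from a nonzero point has length at least $\eta\rho$. Some reduction of the step is therefore needed.

### 2.2 Overparameterization

**Definition 1.** *(Interpolation) The problem interpolates if $X^\star=\{x:f(x)=0\}$ is nonempty.*

Since the losses are nonnegative, every $f_i$ and every $\nabla f_i$ vanishes on $X^\star$. We write $\operatorname{dist}(x)$ for the distance from $x$ to $X^\star$. This set need not be convex or bounded.

## 3 Convergence analysis of normalized SAM under overparameterization

We use the following assumptions.

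- **(A1)** Each $\nabla f_i$ is $\beta$-Lipschitz.
- **(A2)** $\nabla f$ is $\lambda$-Lipschitz, with $\lambda\le\beta$.
- **(A3)** $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$, with $\mu>0$.
- **(A4)** The problem interpolates.
- **(A5)** Each $f_i$ is twice differentiable, and $\nabla^2f_i$ is $M$-Lipschitz in operator norm.

The first four are those of Shin et al. (2023), whose PL constant is $\alpha=2\mu$. We need (A5) only when $\rho>0$, and Section 4 shows that it cannot then be dropped. Put
$$\kappa=\frac\beta\mu\ge1,\qquad \nu=1+\frac{\kappa-1}{B},\qquad \bar\eta=\frac1{100\lambda\nu},\qquad D(x)=\sqrt{\frac{2f(x)}\mu}.$$
Our conditions on the perturbation are
$$M\rho\le\frac{\mu}{160\sqrt\nu},\qquad \beta\sigma\le\frac1{40\sqrt\kappa}. \tag{2}$$

Two lemmas drive the analysis. Recall that a function is $\gamma$-weakly convex if it becomes convex after adding $\frac\gamma2\|\cdot\|^2$.

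**Lemma 1.** *Under (A2)–(A5), the function $D$ is $\frac{7M}{3\mu}$-weakly convex on $\mathbb R^d$.*

**Lemma 2.** *Assume (A1) and (A5). Let $g,h$ be the vectors in (1) for a point $x$ and a batch $S$. For every $y$, with $w=x-y$,*
$$\langle h,w\rangle\ge\langle g,w\rangle+\rho\big(\|g\|-\|\nabla f_S(y)\|\big)-\frac{M\rho}2\|w\|\big(\rho+\|w\|\big)-\beta\sigma\|g\|\|w\|.$$
*If $\rho=0$, (A5) is not needed.*

For $y\in X^\star$, Lemma 2 shows that normalization contributes a gain of $\rho\|g\|$. Far from $X^\star$ the error terms are too large for this choice of $y$. Lemma 1 lets us use a proximal point instead, at a scale $\mu/M$ that does not involve $\beta$. This leads to the main result.

**Theorem 1.** *Assume (A1)–(A5) and (2), and let $\rho>0$. For $0<\eta\le\mu/(100\beta^2)$, run (1) with*
$$\eta_t=\eta\,\min\Big\{1,\frac{10\|g_t\|}{\mu\rho}\Big\}. \tag{3}$$
*Then, for every $x_0$ and every $t\ge0$,*
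$$\mathbb E f(x_t)\le\frac{5\lambda}{\mu}\Big(1-\frac{\eta\mu}{12}\Big)^tf(x_0),$$
*and $x_t$ converges almost surely to a point of $X^\star$.*

*If $\rho=0$, the same conclusions hold without (A5), for every constant step $\eta_t=\eta\in(0,\bar\eta]$, and with $5/4$ in place of $5\lambda/\mu$.*

The proofs are in Appendix A. We make several remarks.

- **The perturbation does not shrink.** For $\sigma=0$ it has length exactly $\rho$ whenever $g_t\neq0$. Rule (3) uses only the norm that SAM already computes.

- **The unnormalized theorem is a special case, up to absolute constants.** Shin et al. (2023, Theorems 7 and 12) require $\rho=0$ and $\beta\sigma\le2/(\kappa+1)$, and their contraction factor is at best $1-\mu/(\lambda\nu)$. At $\rho=0$, Theorem 1 gives a rate of the same order, for $\beta\sigma$ up to order $\kappa^{-1/2}$.

- **There is no error floor.** For normalized SAM, the bound of Oikonomou & Loizou (2025, Corollary 3.3) has an additive term of at least $\beta\rho/\mu$, even under interpolation. Their Theorem 3.5 removes it by taking $\rho_t\to0$ and has rate $O(1/t)$. Theorem 1 reaches expected loss $\varepsilon$ in $O(\kappa^2\log(5\kappa f(x_0)/\varepsilon))$ iterations at a fixed radius.

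- **Retuning (3) cannot improve the order $\kappa^2$.** Take $n=1$, $\sigma=0$ and $f(x)=\frac12x^\top Hx$ with $H=\operatorname{diag}(\mu,\beta)$. For any rule $\eta_t=\eta\min\{1,\|g_t\|/b\}$, the update has derivative $I-(\eta\rho/b)H^2$ at the origin. Its spectral radius is at least $(\kappa^2-1)/(\kappa^2+1)$.

The step need not depend on the batch. The next theorem covers SAM with an ordinary learning-rate schedule.

**Theorem 2.** *Assume (A1)–(A5) and (2), and let $\rho>0$.*

*(a) If the steps are deterministic, $0<\eta_t\le\bar\eta$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\mathbb Ef(x_t)\to0$.*

*(b) Let $\ell\ge1$, and let $R_0>0$ satisfy $R_0\ge2f(x_0)/\mu$. Set*
$$\eta=\frac{\mu}{10^4\beta^2\ell},\qquad R_t=R_0\Big(1+\frac{\eta\mu}{100}\Big)^{-t},\qquad \eta_t=\eta\min\Big\{1,\frac{\sqrt{R_t}}\rho\Big\}.$$
*Then, for every $T$, with probability at least $1-(1+\eta\mu T)e^{-\ell}$,*
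$$f(x_t)\le5\lambda R_t\qquad\text{for all }t\le T.$$

The proof is in Appendix B. To read (b) as a complexity bound, suppose $\Lambda=\log(5\lambda R_0/\varepsilon)\ge2$. Choose $\ell=\log((200\Lambda+2)/\delta)$ and $T=\lceil200\Lambda/(\eta\mu)\rceil$. Then $f(x_T)\le\varepsilon$ with probability at least $1-\delta$, and
$$T=O\big(\kappa^2\Lambda\log(\Lambda/\delta)\big).$$

## 4 The critical radius of normalized SAM under overparameterization

The bound on $\rho$ in (2) depends on both the Hessian regularity and the batch size. The next theorem shows that both dependences are necessary.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mu,\beta,M>0$ and $B\in\mathbb N$, and suppose that*
$$\kappa\ge C,\qquad \rho\ge\frac{C\mu}{M\sqrt\nu}.$$
*Then there exist a problem satisfying (A1)–(A5) with $\lambda=\beta$, $n\le2$ and $d\le3$, a point $x_0$ with $f(x_0)>0$, and a problem-dependent constant $c>0$ such that the following holds. For $\sigma=0$ and every deterministic nonincreasing schedule with $0<\eta_t\le c$,*
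$$\mathbb P\Big(\min_{t\le T}f(x_t)<\tfrac12f(x_0)\Big)\le4\sum_{t<T}e^{-c/\eta_t}\qquad\text{for all }T.$$
*The same bound holds if each update is multiplied by the damping factor in (3).*

The proof is in Appendix C. On these problems, rule (3) with a small $\eta$ needs at least $e^{c/\eta}/8$ iterations to halve the loss with probability $1/2$. With the schedule $\eta_t=\eta_0/\sqrt{t+1}$ and a small $\eta_0$, the loss is never halved with probability at least $1/2$. So the conclusions of Theorems 1 and 2(a) both fail.

Let $\rho_{\rm crit}$ be the supremum of the radii for which the conclusion of Theorem 2(a), with $\sigma=0$, holds from every initial point on every problem with constants $\mu$, $\lambda=\beta$ and $M$. For $\kappa\ge C$, Theorems 2 and 3 give
$$\rho_{\rm crit}=\Theta\Big(\frac\mu M\min\Big\{1,\sqrt{\frac B\kappa}\Big\}\Big).$$
Moreover, any fixed $\rho>0$ meets the hypothesis of Theorem 3 once $M$ is large. Hence no positive radius determined by the constants in (A1)–(A4) alone can guarantee these conclusions.

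## 5 Related work

Linear convergence of stochastic gradient descent under interpolation was established by Ma et al. (2018) and, for PL losses, by Bassily et al. (2018). Andriushchenko & Flammarion (2022) analyzed unnormalized SAM, and Shin et al. (2023) obtained its linear rate under interpolation. Oikonomou & Loizou (2025) generalized that result to arbitrary sampling and to the family (1). Their later work (2026) gives linear rates for unnormalized SAM with Polyak-type steps, for convex components with a strongly convex average.

For normalized SAM, Bartlett et al. (2023) describe the oscillation on quadratics, and Dai et al. (2023) prove convergence to a neighborhood on strongly convex losses. At a fixed radius, Si & Yun (2023) obtain a polynomial rate in the deterministic strongly convex case. They also show that additive errors are unavoidable for general nonconvex or stochastic problems. Exact stationarity on nonconvex problems has been obtained by diminishing the radius (Khanh et al., 2024) or clipping it (Adly & Le, 2026). Sun & Lin (2026) study interpolating networks with radii of order $1/T$. We know of no earlier linear rate to zero loss for normalized stochastic SAM at a fixed radius on PL problems.

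Several of our tools come from other work. The use of a Moreau envelope as a potential is due to Davis & Drusvyatskiy (2019). Lemma 2 quantifies the familiar view of SAM as a gradient-norm penalty (Zhao et al., 2022). Rule (3) is motivated by the dependence of SAM's stability threshold on the gradient norm (Long & Bartlett, 2024). Geometric step decay for sharp functions goes back to Goffin (1977), with stochastic versions by Davis et al. (2019) and Law et al. (2022). Our exponential-moment arguments follow the method of Hajek (1982). The deterministic example in Appendix C is a hallucinated minimizer in the sense of Park et al. (2025).

## 6 Discussion

In Section 3, the rate for $\rho>0$ has order $\kappa^{-2}$. This matches the order in Shin et al. (2023) when $B=1$ and $\lambda$ is comparable to $\beta$. Unlike their rate, it does not improve with a larger batch or a smaller $\lambda$. The numerical constants are not optimized. As in their theorem, the assumptions are global and the step size uses the problem constants.

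In Section 4, optimality concerns the parameters $\mu,\beta,M,B$ and sufficiently small steps. We do not rule out that large steps, or other batch-dependent rules, escape our examples. All results concern training loss and make no claim about generalization.

## 7 Conclusion

Linear convergence under overparameterization extends to SAM with its normalization and a fixed radius. It requires a reduced step near the solutions and control of how fast the Hessians vary. Up to an absolute constant, the largest radius for which these guarantees hold is $\mu/(M\sqrt{1+\kappa/B})$.

## A Proof of Theorem 1

We begin with standard facts. A nonnegative $\beta$-smooth function satisfies $\|\nabla f_S\|^2\le2\beta f_S$. Independence of the indices gives
$$\mathbb E\|\nabla f_S\|^2=\tfrac1B\mathbb E\|\nabla f_i\|^2+\tfrac{B-1}B\|\nabla f\|^2.$$
Together with (A3), these imply
$$\mathbb E\|\nabla f_S(x)\|^2\le\min\{2\beta f(x),\ \nu\|\nabla f(x)\|^2\}. \tag{4}$$
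A smooth function satisfying (A3) and (A4) has quadratic growth, $f\ge\frac\mu2\operatorname{dist}^2$ (Karimi et al., 2016, Theorem 2 and its proof). Hence
$$\|\nabla f(x)\|\ge\mu D(x)\ge\mu\operatorname{dist}(x). \tag{5}$$

*Proof of Lemma 1.* Fix $x\notin X^\star$ and a unit vector $e$. Put $r=\operatorname{dist}(x)$, $p=\langle\nabla f(x),e\rangle$ and $q=e^\top\nabla^2f(x)e$. We claim that
$$2f(x)+2sp+s^2\big(q+\tfrac73Mr\big)\ge0\qquad\text{for all }s\in\mathbb R. \tag{6}$$
For $|s|\le r$, this follows from
$$0\le2f(x+se)\le2f(x)+2sp+s^2q+\tfrac13M|s|^3.$$
For $|s|\ge r$, let $x^\star$ be a nearest point of $X^\star$, and put $z=x-x^\star$ and $H_\star=\nabla^2f(x^\star)\succeq0$. By (A5),
$$|2f(x)-z^\top H_\star z|\le\tfrac13Mr^3,\qquad \|\nabla f(x)-H_\star z\|\le\tfrac12Mr^2,\qquad \|\nabla^2f(x)-H_\star\|\le Mr.$$
Therefore
$$0\le(z+se)^\top H_\star(z+se)\le2f(x)+2sp+s^2q+Mr\big(\tfrac13r^2+|s|r+s^2\big),$$
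which proves (6).

The discriminant of (6) is nonpositive, so $p^2\le2f(x)(q+\frac73Mr)$. Using (5),
$$e^\top\nabla^2D(x)e=\frac{q-p^2/(2f(x))}{\mu D(x)}\ge-\frac{7M}{3\mu}=:-\gamma.$$

It remains to handle $X^\star$. Fix $\gamma'>\gamma$ and restrict $D+\frac{\gamma'}2\|\cdot\|^2$ to a line. At each point, all sufficiently small symmetric second differences are strictly positive. Off $X^\star$ this follows from the Hessian bound, and on $X^\star$ it holds because $D$ attains its minimum there. So the restriction minus any affine function has no interior local maximum. Being continuous, the restriction lies below its chords and is convex. Let $\gamma'\downarrow\gamma$. ∎

*Proof of Lemma 2.* Put $v=g/\|g\|$ and $H=\nabla^2f_S(x)$. By (A1) and (A5),
$$\|h-g-\rho Hv\|\le\tfrac12M\rho^2+\beta\sigma\|g\|,\qquad \|Hw-g+\nabla f_S(y)\|\le\tfrac12M\|w\|^2.$$
Since $H$ is symmetric, $\|v\|\le1$ and $\langle v,g\rangle=\|g\|$, the second estimate gives
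$$\langle Hv,w\rangle=\langle v,Hw\rangle\ge\|g\|-\|\nabla f_S(y)\|-\tfrac12M\|w\|^2.$$
Combine this with the first estimate. For $\rho=0$, only $\|h-g\|\le\beta\sigma\|g\|$ is needed. ∎

We now define the potential. Let
$$\theta=16\rho\sqrt\nu,\qquad \Psi=\theta D+\frac f{4\lambda},\qquad W(x)=\min_y\Big\{\Psi(y)+\frac12\|x-y\|^2\Big\}.$$
By Lemma 1 and (2), $\theta D$ is $\frac14$-weakly convex; this is trivial if $\rho=0$. By (A2), so is $f/(4\lambda)$. Thus $\Psi$ is $\frac12$-weakly convex, and the objective defining $W$ is $\frac12$-strongly convex. Denote its minimizer by $y=y(x)$, and put
$$w=x-y,\qquad A=\langle\nabla f(x),w\rangle.$$

**Lemma 3.** *The function $\sqrt{2W}$ is $1$-Lipschitz. For all $x,x'$,*
$$\frac{f(x)}{5\lambda}\le W(x)\le\frac{f(x)}\mu,\qquad \|w\|\le\sqrt{2W(x)}\le\operatorname{dist}(x), \tag{7}$$
$$W(x')\le W(x)+\langle w,x'-x\rangle+\tfrac12\|x'-x\|^2, \tag{8}$$
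*and*
$$\begin{gathered}\|\nabla f(x)\|^2\le10\lambda A,\qquad \theta\|\nabla f(y)\|\le2A,\\ \mu\|w\|^2\le\mu\|w\|D(x)\le5A,\qquad \mu W(x)\le\tfrac92A.\end{gathered} \tag{9}$$

*Proof.* The function $\sqrt{2W}$ is the infimum over $y'$ of the $1$-Lipschitz functions $x\mapsto(2\Psi(y')+\|x-y'\|^2)^{1/2}$. Using $y(x)$ as a candidate in $W(x')$ gives (8). Using a nearest point of $X^\star$ gives $W\le\frac12\operatorname{dist}^2\le f/\mu$, and $\Psi\ge0$ gives $\|w\|^2\le2W$. By (A2), the bound $\|\nabla f(y)\|^2\le2\lambda f(y)$ and Cauchy–Schwarz,
$$f(x)\le\Big(\sqrt{f(y)}+\sqrt{\lambda/2}\,\|w\|\Big)^2\le5\lambda\Big(\frac{f(y)}{4\lambda}+\frac{\|w\|^2}2\Big)\le5\lambda W(x).$$
This proves (7).

All terms of (9) vanish on $X^\star$, so let $x\notin X^\star$. Write $\Psi=\psi\circ f$, where $\psi(s)=\theta\sqrt{2s/\mu}+s/(4\lambda)$. This function is increasing and concave, and for $s>0$ it satisfies $\psi'(s)\ge1/(4\lambda)$ and $2s\psi'(s)\ge\psi(s)$. Put $p=\psi'(f(x))$ and $\Delta=\Psi(x)-\Psi(y)$.

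Strong convexity gives $\Psi(x)\ge W(x)+\frac14\|w\|^2$, that is, $\Delta\ge\frac34\|w\|^2$. In particular, $f(y)\le f(x)$. Weak convexity at $x$ gives $pA\ge\Delta-\frac14\|w\|^2$. Consequently,
$$pA\ge\Psi(x)-W(x),\qquad pA\ge\tfrac23\Delta,\qquad pA\ge\tfrac12\|w\|^2. \tag{10}$$

Use $x+u$, with $u=-\nabla f(x)/(5\lambda)$, as a candidate in $W(x)$. Concavity of $\psi$, (A2) and $\frac12\le2\lambda p$ give
$$W(x)\le\Psi(x)+p\Big(\langle\nabla f(x),u\rangle+\frac{5\lambda}2\|u\|^2\Big)=\Psi(x)-\frac{p\|\nabla f(x)\|^2}{10\lambda}.$$
With the first part of (10), this proves the first inequality of (9).

Next we claim that
$$2A\ge\max\{\theta\|\nabla f(y)\|,\ \mu\|w\|D(y),\ \mu\Psi(y)\}. \tag{11}$$
If $y\in X^\star$, the right side is zero. Otherwise, optimality of $y$ gives $w=\psi'(f(y))\nabla f(y)$, and $\psi'(f(y))\ge p$. The last part of (10) then gives $2A\ge\|w\|\|\nabla f(y)\|$. The three bounds in (11) follow, respectively, from
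$$\|w\|\ge\frac{\theta\|\nabla f(y)\|}{\mu D(y)}\ge\theta,\qquad \|\nabla f(y)\|\ge\mu D(y),$$
and
$$\|w\|\|\nabla f(y)\|\ge2\mu f(y)\psi'(f(y))\ge\mu\Psi(y).$$

Finally, concavity gives $\Delta\ge p(f(x)-f(y))$. The middle part of (10) and $D(x)\ge\|w\|$ yield
$$3A\ge\mu\big(D(x)^2-D(y)^2\big)\ge\mu\|w\|\big(D(x)-D(y)\big).$$
Adding the second bound in (11) gives $5A\ge\mu\|w\|D(x)\ge\mu\|w\|^2$. Hence $\mu W(x)=\mu\Psi(y)+\frac\mu2\|w\|^2\le2A+\frac52A$. ∎

*Proof of Theorem 1.* We first bound the change of $W$ for one batch. We then average over the batch, for a fixed step and for the damped step, and iterate.

**Step 1: one batch.** Fix $x$ and a batch $S$. The quantities $y,w,A$ do not depend on $S$. By (A1) and (2),
$$\|h\|\le\tfrac{41}{40}\|g\|+\beta\rho,\qquad\text{so}\qquad\tfrac12\|h\|^2\le1.1\|g\|^2+\beta^2\rho^2. \tag{12}$$
For any $\tau\in[0,\bar\eta]$, possibly depending on $S$, (8) and Lemma 2 give
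$$W(x-\tau h)\le W(x)-\tau\Big[\langle g,w\rangle+\rho\|g\|-\frac{M\rho^2}2\|w\|-\tau\beta^2\rho^2-\mathcal E\Big], \tag{13}$$
where
$$\mathcal E=\rho\|\nabla f_S(y)\|+\frac{M\rho}2\|w\|^2+\beta\sigma\|g\|\|w\|+1.1\,\bar\eta\|g\|^2\ge0.$$
By (2), (4), (9) and the identity $\sqrt{2\beta f}=\sqrt\kappa\,\mu D$,
$$\begin{aligned}\mathbb E\mathcal E&\le\frac{\theta\|\nabla f(y)\|}{16}+\frac{\mu\|w\|^2}{320}+\frac{\mu D(x)\|w\|}{40}+\frac{1.1\|\nabla f(x)\|^2}{100\lambda}\\&\le\Big(\frac18+\frac1{64}+\frac18+0.11\Big)A\le\frac25A.\end{aligned} \tag{14}$$

**Step 2: a step that does not depend on the batch.** We have $\mathbb E\langle g,w\rangle=A$. By (2), (5) and (7),
$$\mathbb E\|g\|-\frac{M\rho}2\|w\|\ge\|\nabla f(x)\|-\frac\mu{320}\|w\|\ge\frac{319}{320}\mu\sqrt{2W(x)}\ge\mu\sqrt{W(x)}.$$
Also $\frac35A\ge\mu W(x)/12$ by (9). Averaging (13) gives, for every fixed $\tau\in[0,\bar\eta]$,
$$\mathbb EW(x-\tau h)\le W(x)-\tau\mu\Big(\frac{W(x)}{12}+\rho\sqrt{W(x)}\Big)+\tau^2\beta^2\rho^2. \tag{15}$$

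**Step 3: the damped step.** Let $\rho>0$ and $\eta\le\mu/(100\beta^2)$. Then $\eta\le\bar\eta$, because $\lambda\nu\le\beta\kappa$. Put
$$m=\min\{\|g\|,\mu\rho/10\},\qquad \omega=\frac{10m}{\mu\rho}\in[0,1],$$
so that rule (3) is $\tau=\eta\omega$. We have $(1-\omega)\|g\|\le m$, and
$$\omega\rho\|g\|\ge\frac{10m^2}\mu,\qquad \omega\frac{M\rho^2}2\le\frac m{32},\qquad \omega\tau\beta^2\rho^2\le\frac{m^2}\mu.$$
Thus $\omega$ times the bracket in (13) is at least
$$\langle g,w\rangle-\mathcal E+\frac{9m^2}\mu-\frac{33}{32}m\|w\|\ \ge\ \langle g,w\rangle-\mathcal E-\frac{\mu\|w\|^2}{25},$$
where we minimized over $m$. By (9) and (14), the right side has expectation at least $\frac25A\ge\mu W(x)/12$. Therefore
$$\mathbb E[W(x_{t+1})\mid x_t]\le\Big(1-\frac{\eta\mu}{12}\Big)W(x_t). \tag{16}$$
For $\rho=0$ and a constant step $\eta\le\bar\eta$, (16) is already given by (15).

**Step 4: iteration.** Iterating (16) and applying (7) proves the stated rate. If $\rho=0$, then $W(x_0)\le\Psi(x_0)=f(x_0)/(4\lambda)$, which gives the prefactor $5/4$.

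In both cases, (12) and the choice of step give $\|x_{t+1}-x_t\|\le\eta(2+10\kappa)\|g_t\|$. Since $\mathbb E\|g_t\|\le\sqrt{2\beta\,\mathbb Ef(x_t)}$ decays geometrically, the trajectory has finite length almost surely. Also $\sum_tf(x_t)<\infty$ almost surely, so the limit lies in $X^\star$. ∎

## B Proof of Theorem 2

**Part (a).** Put $u_t=\mathbb EW(x_t)$ and fix $\varepsilon>0$. For large $t$ we have $\eta_t\beta^2\rho^2\le\mu\varepsilon/12$. Then (15) gives
$$u_{t+1}-\varepsilon\le(1-\eta_t\mu/12)(u_t-\varepsilon).$$
Since $\sum_t\eta_t=\infty$, it follows that $\limsup_tu_t\le\varepsilon$. Now let $\varepsilon\downarrow0$ and use (7).

**Part (b).** Put $a=\eta\mu/12$ and $Z_t=W(x_t)/R_t$. By (7), $Z_0\le\frac12$. Let $N$ be the first time that $Z_t>1$. By (7), it suffices to bound $\mathbb P(N\le T)$.

Condition on the history up to a time $t<N$, and write $\mathbb E_t$ for the conditional expectation. Define
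$$Y=\frac{W(x_{t+1})-W(x_t)}{R_t},\qquad J=\frac{\|x_{t+1}-x_t\|}{\sqrt{R_t}}.$$

**Step 1: drift.** We have $\sqrt{W(x_t)}\ge W(x_t)/\sqrt{R_t}$. The schedule satisfies $\eta_t(1+\rho/\sqrt{R_t})\ge\eta$ and $\eta_t\rho\le\eta\sqrt{R_t}$. Hence (15) gives
$$\mathbb E_tY\le-aZ_t+\eta^2\beta^2.$$

**Step 2: fluctuations.** By (12), $J\le\eta\big(\frac{41}{40}\|g_t\|/\sqrt{R_t}+\beta\big)$. Since $f(x_t)\le5\beta R_t$, (4) and (5) give
$$\mathbb E_t\|g_t\|^2\le10\beta^2R_t,\qquad \|g_t\|\le\beta\operatorname{dist}(x_t)\le\beta\sqrt{10\kappa R_t}.$$
Therefore $\mathbb E_tJ^2\le24\eta^2\beta^2$ and $J\le5\eta\beta\kappa=1/(2000\ell)$. As $\sqrt{2W}$ is $1$-Lipschitz, $|Y|\le\sqrt2J+J^2/2\le2J$. Thus
$$|Y|\le\frac1{1000\ell},\qquad \mathbb E_tY^2\le96\eta^2\beta^2.$$

**Step 3: exponential moment.** We use $e^u\le1+u+u^2$ for $|u|\le1$, together with $193\ell\eta^2\beta^2\le a/4$. This gives
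$$\mathbb E_te^{2\ell Y}\le\exp\big(2\ell(-aZ_t+a/4)\big).$$
Since $0\le Z_t+Y\le2$, we also have
$$Z_{t+1}=(1+\eta\mu/100)(Z_t+Y)\le Z_t+Y+a/4.$$
By convexity of the exponential,
$$\mathbb E_te^{2\ell Z_{t+1}}\le\exp\big((1-a)2\ell Z_t+a\ell\big)\le e^{2\ell Z_t}+ae^\ell.$$
Summing up to the stopping time gives $\mathbb Ee^{2\ell Z_{T\wedge N}}\le(1+aT)e^\ell$. Markov's inequality yields $\mathbb P(N\le T)\le(1+aT)e^{-\ell}$. ∎

## C Proof of Theorem 3

We construct a PL function whose gradient, near one point, points toward its minimizer. For large batches this gives a spurious fixed point. For small batches we add a stiff coordinate, whose sampling noise amplifies the bias of SAM until it cancels that gradient. We then rescale.

**Step 1: a planar function.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. For $u\in\mathbb R^2$, let $\Phi(u)$ be the rotation of $u$ about $e_1=(1,0)$ through the angle $\pi\chi(\|u-e_1\|)$. The opposite rotation inverts $\Phi$, so $\Phi$ is a smooth diffeomorphism. It is the identity where $\|u-e_1\|\ge\frac12$. Define
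$$F(u)=\tfrac12\|\Phi(u)\|^2.$$

The gradient and Hessian of $F$ are Lipschitz, with absolute constants $\beta_0$ and $M_0$. Let $\mu_0\in(0,1]$ be the minimum over $u$ of the squared least singular value of the Jacobian of $\Phi$. Then $\|\nabla F\|^2\ge2\mu_0F$ and $F(0)=0$. Moreover,
$$F(u)\ge\tfrac1{18}\|u\|^2\ \text{ for all }u,\qquad F(u)=\tfrac12\|u-2e_1\|^2\ \text{ if }\|u-e_1\|\le\tfrac14. \tag{17}$$
For the first claim, note that $\|\Phi(u)\|\ge\frac12$ and $\|u\|\le\frac32$ on the disc $\|u-e_1\|\le\frac12$.

Put $L=\kappa\mu_0/2$ and $L_0=\max\{6000^2,2\beta_0\}$. In Steps 2–4 we prove the conclusion of the theorem for a problem with PL constant $\mu_0$, smoothness constant $\kappa\mu_0$ and Hessian constant $M_0$. The radius will satisfy $\rho_0\le C_1/\sqrt\nu$ for an absolute constant $C_1$.

**Step 2: the case $L<L_0B$.** Take $n=1$, $f=F$, $x_0=e_1$ and $\rho_0=1$. We have $\beta_0\le\kappa\mu_0$ if $C\ge\beta_0/\mu_0$. Also $\nu\le1+2L_0/\mu_0$, so $\rho_0$ has the required size. By (17), $\nabla F(e_1)=-e_1$. The perturbed point is therefore the origin, where $\nabla F=0$, and SAM stays at $x_0$ for every choice of steps.

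**Step 3: the case $L\ge L_0B$.** On $\mathbb R^2\times\mathbb R$, take the two losses
$$f_\pm(u,z)=F(u)+\frac L2z^2\pm\frac{\sqrt L}3u_1z.$$
By (17), $f_\pm\ge\frac12(u_1/3\pm\sqrt Lz)^2\ge0$. Both vanish at the origin, and their average $F+\frac L2z^2$ has PL constant $\mu_0$. Their Hessians are $M_0$-Lipschitz and have norm at most $\beta_0+L+\sqrt L/3\le2L=\kappa\mu_0$.

A batch loss equals $F+\frac L2z^2+k\sqrt Lu_1z$, where $3k$ is the average of $B$ independent uniform signs. We have $\mathbb Ek^2=1/(9B)$ and $\mathbb Ek^4\le3(\mathbb Ek^2)^2$. Hölder's inequality therefore gives $m:=\mathbb E|k|\ge1/(6\sqrt B)$. Choose
$$\rho_0=\frac1{m\sqrt L}\le6\sqrt{\frac BL}\le10^{-3}.$$
In this case $\nu\le2\kappa/B$, so $\rho_0\le12/\sqrt{\mu_0\nu}$.

Write $\zeta=\sqrt Lz$, start at $x_0=(e_1,0)$, and consider the rectangle
$$Q=\big\{|u_1-1|\le\tfrac18,\ u_2=0,\ |\zeta|\le\tfrac m{200}\big\}.$$
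On $Q$ we have $f\ge\frac12(\frac78)^2>\frac12f(x_0)$. Points of $Q$ and their perturbations lie in the region where $F$ is the quadratic in (17), so an update from $Q$ preserves $u_2=0$. With $s=\zeta+ku_1$ and $v=g/\|g\|$, the other two coordinates satisfy exactly
$$g_1=u_1-2+k\zeta,\qquad g_z=\sqrt L\,s,$$
$$h_1=g_1+\rho_0v_1+\frac{kv_z}m,\qquad \frac{h_z}{\sqrt L}=s+\rho_0kv_1+\frac{v_z}m.$$
Since $\frac12\le-g_1\le2$, the damping factor in (3) equals $1$ on $Q$.

We show that the mean update points inward near each side of $Q$. First,
$$sv_z=\frac{s^2}{\sqrt{s^2+g_1^2/L}}\ge|s|-\frac2{\sqrt L}=|s|-2m\rho_0.$$
Hence $u_1kv_z=sv_z-\zeta v_z\ge u_1|k|-2|\zeta|-2m\rho_0$. Since also $kv_z\le|k|$,
$$0\le1-\frac{\mathbb E[kv_z]}m\le\frac{16}7\Big(\frac1{200}+\rho_0\Big).$$
As $\mathbb Ek=0$, it follows that $|\mathbb Eh_1-(u_1-1)|\le\frac1{32}$. Thus, on $Q$,
$$\operatorname{sign}(u_1-1)\,\mathbb Eh_1\ge\tfrac1{32}\qquad\text{if }|u_1-1|\ge\tfrac1{16}. \tag{18}$$

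Second, $v_z=\phi(\sqrt Ls/|g_1|)$, where $\phi(t)=t/\sqrt{1+t^2}$ is odd and increasing. The values of $s/|g_1|$ at $k$ and $-k$ sum to
$$\frac{\zeta+ku_1}{2-u_1-k\zeta}+\frac{\zeta-ku_1}{2-u_1+k\zeta}=\frac{2\zeta\,(2-u_1+k^2u_1)}{(2-u_1)^2-k^2\zeta^2},$$
which has the sign of $\zeta$. The law of $k$ is symmetric, so $\operatorname{sign}(\zeta)\,\mathbb Ev_z\ge0$. Therefore, on $Q$,
$$\operatorname{sign}(\zeta)\,\mathbb Eh_z\ge\sqrt L\,(|\zeta|-m\rho_0)\ge\frac{m\sqrt L}{1000}\qquad\text{if }|\zeta|\ge\frac m{400}. \tag{19}$$

**Step 4: confinement to $Q$.** Let $G$ bound $\|h\|$ on $Q$ over all batches. Let $\gamma>0$ be the smaller of the lower bounds in (18) and (19). Let $a$ be the smaller half-width of $Q$ in the coordinates $(u_1,z)$, and set
$$c=\min\Big\{\frac a{4G},\frac{\gamma a}{2G^2}\Big\}.$$

Let $X$ be one of the four functions $\pm(u_1-1)$, $\pm z$, and let $a_X$ be the corresponding half-width. Write $X_t=X(x_t)$ and $Q_X=Q\cap\{X\ge a_X/2\}$. If $x_t\in Q_X$, then $X_{t+1}-X_t$ has absolute value at most $\eta_tG$ and conditional mean at most $-\eta_t\gamma$.

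Fix a time $j$ and put $\vartheta=2\gamma/(G^2\eta_j)$. For $t\ge j$ with $x_t\in Q_X$, Hoeffding's lemma and $\eta_t\le\eta_j$ give
$$\mathbb E_te^{\vartheta(X_{t+1}-X_t)}\le\exp\big(-\vartheta\eta_t\gamma+\tfrac12\vartheta^2\eta_t^2G^2\big)\le1.$$
So $e^{\vartheta(X_t-X_j)}$, stopped at the first $t\ge j$ with $x_t\notin Q_X$, is a supermartingale starting from $1$. By the maximal inequality, the stopped increment $X_t-X_j$ reaches $a/4$ with probability at most $e^{-\vartheta a/4}\le e^{-c/\eta_j}$.

Suppose the first exit from $Q$ occurs at a time $t\le T$, with $X_t>a_X$. Let $j$ be the smallest index such that $X_j,\dots,X_t$ are all at least $a_X/2$. Since $X_0=0$ and each step from $Q$ has length at most $a/4$, we have $X_j<3a_X/4$, and hence $j<t$. The points $x_j,\dots,x_{t-1}$ lie in $Q_X$, and $X_t-X_j>a/4$. A union bound over $X$ and $j$ gives
$$\mathbb P(x_t\notin Q\text{ for some }t\le T)\le4\sum_{j<T}e^{-c/\eta_j}.$$

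**Step 5: rescaling.** In either case, put $b=\mu/\mu_0$ and $r=\rho/\rho_0$, and define $\tilde f_i(x)=br^2f_i(x/r)$. The new problem has PL constant $\mu$ and smoothness constant $b\kappa\mu_0=\beta$. Its Hessian constant is
$$\frac{bM_0}r\le\frac{M_0C_1}{\mu_0}\cdot\frac{\mu}{\rho\sqrt\nu}\le M,$$
provided $C\ge M_0C_1/\mu_0$.

Under $x\mapsto x/r$, SAM on the new problem with radius $\rho$ and steps $\eta_t$ becomes SAM on the old problem with radius $\rho_0$ and steps $b\eta_t$. Ratios of losses and the damping factor are unchanged. Replacing $x_0$ by $rx_0$ and $c$ by $c/b$ completes the proof. ∎
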